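# THE SLOWEST CONVERGENCE OF ASYMPTOTIC DIRECTIONS OF LEVEL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how slowly the asymptotic cones of the level sets of a quasiconvex function on $\mathbb R^n$, $n\ge3$, can converge at all levels of an interval. For a nondecreasing $\theta:(0,1]\to(0,1]$, a lower bound of order $(\delta\theta(\delta))^{2/n}$ in the increment $\delta$ of the level is possible if and only if $\theta$ passes an explicit integral test. When the test fails, the bound fails at almost every level. The test takes three different forms, for $n\le5$, $n=6$ and $n\ge7$.

*Key words and phrases.* Asymptotic cone, cosmic continuity, level set, quasiconvex function, integral test, box spline.

## 1. Introduction

Asymptotic cones are a standard tool for handling unbounded sets in optimization [10]. Their dependence on a parameter was examined by Luc and Penot [8]. One of their results (Corollary 6.3) concerns the level sets $L_f(\alpha)=\{x:f(x)\le\alpha\}$ of a lower semicontinuous quasiconvex function on $\mathbb R^n$ whose local minimizers with finite value are global. It asserts that the asymptotic cone $\operatorname{Rec}L_f(\alpha)$ is cosmically upper continuous in $\alpha$, which means that
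$$\rho_f(\alpha,\delta):=\sup\{d(v,\operatorname{Rec}L_f(\alpha)):\ v\in\operatorname{Rec}L_f(\alpha+\delta),\ |v|\le1\}$$
tends to $0$ as $\delta\downarrow0$. The proof uses compactness and yields no rate. For fibres of polynomials, the variation of these directions was later studied by Dinh and Pham [4]. Since the cones increase with $\alpha$, one may hope for a universal rate at almost every level. Nested convex sets can have infinite Hausdorff length [1], so a linear rate should not be expected. Counting caps as in Dudley [5] suggests the order $\delta^{2/n}$, but does not decide what happens at this order.

Our aim is to find the exact limit of such improvements of [8]. Let $n\ge3$, let $\theta:(0,1]\to(0,1]$ be nondecreasing, and consider the condition
$$\int_0^1\Phi(\theta(\delta))\,\frac{d\delta}{\delta}<\infty,\qquad \Phi(t):=\begin{cases}t^{4/(n-2)}&\text{if }n\le5,\\ t/\log^2(e/t)&\text{if }n=6,\\ t&\text{if }n\ge7.\end{cases}\tag{1}$$
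If (1) holds, we construct a Lipschitz function satisfying the hypotheses of Luc and Penot, and a constant $c>0$, such that
$$\rho_f(\alpha,\delta)\ge c\,(\delta\theta(\delta))^{2/n}\quad\text{whenever }0\le\alpha<\alpha+\delta\le1.\tag{2}$$
If (1) fails, then for every quasiconvex $f$ the quotient $\rho_f(\alpha,\delta)/(\delta\theta(\delta))^{2/n}$ has lower limit zero at almost every level. Section 2 translates the problem into one about increasing families of functions. Section 3 proves the upper estimates. Section 4 prepares the examples, which are assembled in Section 5.

The exponent $4$ in (1) has the same origin as the one discovered by Naor and Young [9] for intrinsic Lipschitz graphs in the Heisenberg group. Lemma 3.1 is a close relative of their estimate and of its $L^4$ form due to Chousionis, Li and Young [3]. We derive it from a quartic variant of the Kármán–Howarth–Monin identity of Goldman, Josien and Otto [7]. The idea of superposing flat bumps at many scales also comes from [9].

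## 2. Level sets and chains of functions

In what follows $n\ge3$, $m:=n-2$, and $|\cdot|$ is the Euclidean norm. Quasiconvex functions may take the value $+\infty$, and only levels with $L_f(\alpha)\neq\emptyset$ are considered. The letters $c,C$ denote positive constants which may change from line to line. With $\theta$ as above we put
$$\theta_k:=\theta(2^{-k}),\qquad\varepsilon_k:=(2^{-k}\theta_k)^{2/n}\qquad(k\ge0).$$
Condition (1) is equivalent to $\sum_k\Phi(\theta_k)<\infty$.

A *chain* on an interval $J$ is a family $(h_\alpha)_{\alpha\in J}$ of functions on $\mathbb R^m$ which is nondecreasing in $\alpha$, vanishes outside a fixed compact set, and has uniformly Lipschitz gradients.

**Lemma 2.1.** *Let $f$ be quasiconvex on $\mathbb R^n$. Up to finitely many points, the set of levels is a finite union of open intervals, each of which carries a chain with $\rho_f(\alpha,\delta)\le\|h_{\alpha+\delta}-h_\alpha\|_\infty$.*

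*Proof.* The cones $K_\alpha:=\operatorname{Rec}L_f(\alpha)$ are closed, convex and increasing. For each of the $2n$ signed coordinate vectors $a$, let
$$S^a_\alpha:=\{x\in K_\alpha:\langle x,a\rangle=1,\ |x|\le\sqrt n\}.$$
We work on an interval where each of these sets is either always empty or never empty. In the second case, for each signed coordinate vector $a'\perp a$, put
$$\sigma_\alpha(y):=\max\{\langle x,a'+y\rangle:x\in S^a_\alpha\},\qquad y\in\{a,a'\}^\perp\simeq\mathbb R^m.$$
These functions are convex, $\sqrt n$-Lipschitz, uniformly bounded at $0$, and nondecreasing in $\alpha$.

Let $v\in K_\beta$ be a unit vector with $d(v,K_\alpha)=\varepsilon>0$, and choose $a$ with $\langle v,a\rangle\ge1/\sqrt n$. The point $v/\langle v,a\rangle$ lies in $S_\beta^a$, at distance at least $\varepsilon$ from $S_\alpha^a$. Separate it from $S_\alpha^a$ by a unit vector orthogonal to $a$, and divide this vector by its maximum norm. We obtain $a'$ and $y\in[-1,1]^m$ with $\sigma_\beta(y)-\sigma_\alpha(y)\ge\varepsilon$.

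The Moreau envelopes $\tilde\sigma_\alpha(y):=\min_x(\sigma_\alpha(x)+|x-y|^2/2)$ are nondecreasing in $\alpha$, are locally uniformly bounded, and have $1$-Lipschitz gradients. For $\xi\in\partial\sigma_\beta(y)$ one has
$$\tilde\sigma_\beta(y+\xi)=\sigma_\beta(y)+|\xi|^2/2\ge\tilde\sigma_\alpha(y+\xi)+\varepsilon .$$
Multiply the envelopes by a smooth nonnegative cut-off equal to $1$ on the ball of radius $2\sqrt n$. It remains to translate the families belonging to the different pairs $(a,a')$ so that their supports are disjoint, and to add them. □

**Lemma 2.2.** *For every chain on $[0,1]$ there is a Lipschitz quasiconvex function $f$ on $\mathbb R^n$, all of whose local minimizers are global, such that*
$$\rho_f(\alpha,\delta)\ge c\|h_{\alpha+\delta}-h_{\alpha+\delta/2}\|_\infty\quad\text{for }0\le\alpha<\alpha+\delta\le1.$$

*Proof.* After rescaling, the supports lie in the unit ball and the gradients are $1$-Lipschitz. The sets
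$$Q_\alpha:=\{(y,z)\in\mathbb R^m\times\mathbb R:\ |y|^2-h_\alpha(y)\le z\le4\}$$
are convex, compact, increasing and uniformly bounded. Their lower boundaries are uniformly Lipschitz. Hence for $\alpha<\beta$ some $p\in Q_\beta$ satisfies $d(p,Q_\alpha)\ge c\|h_\beta-h_\alpha\|_\infty$. Let $K_\alpha$ be the cone generated by $Q_\alpha\times\{1\}$. Since $|p-p'|\le C|(p,1)-t(p',1)|$ for $p'\in Q_\alpha$ and $t\ge0$, some unit vector of $K_\beta$ is at distance at least $c\|h_\beta-h_\alpha\|_\infty$ from $K_\alpha$.

Put $K_\beta:=K_1$ for $\beta>1$ and $F(\alpha,x):=\int_\alpha^{\alpha+1}d(x,K_\beta)\,d\beta$. This function is sublinear and $1$-Lipschitz in $x$, continuous and nonincreasing in $\alpha$. Define $f(x)$ as the unique $\alpha\ge0$ with $F(\alpha,x)=\alpha$. Then $L_f(\alpha)=\{F(\alpha,\cdot)\le\alpha\}$, so $f$ is quasiconvex and $1$-Lipschitz. If $f(x)>0$, then $f(tx)<f(x)$ for $0<t<1$, so local minimizers are global. Finally,
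$$\operatorname{Rec}L_f(\alpha)=\{F(\alpha,\cdot)=0\}=\bigcap_{\beta>\alpha}K_\beta .$$
This cone lies between $K_\alpha$ and $K_{\alpha+\delta/2}$, which gives the inequality. □

## 3. Convergence at almost every level

The slopes of the graphs in a chain satisfy a Burgers equation with bounded right-hand side. We begin with an estimate for this equation. For a function $q$ of a real variable $z$, write $\Delta_sq:=q(\cdot+s)-q$ and
$$\mathcal E(q):=\int_0^\infty\!\!\int_{\mathbb R}|\Delta_sq|^4\,dz\,\frac{ds}{s^3}.$$

**Lemma 3.1.** *Let $p(y,z)$ be a Lipschitz function on $\mathbb R^2$ with compact support, and let $\kappa:=\partial_yp+p\,\partial_zp$. Then $E:=\int\mathcal E(p(y,\cdot))\,dy\le288\|\kappa\|_2^2$.*

*Proof.* By mollification and Fatou's lemma we may take $p$ smooth. For $w=\Delta_sp$ one has
$$\Delta_s\kappa=\partial_yw+p\,\partial_zw+w\,\partial_sw,\qquad\partial_zp=\partial_sw-\partial_zw.$$
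Multiplying the first relation by $w^2$ and integrating by parts in $(y,z)$, we get
$$\iint w^2\Delta_s\kappa=\frac23\iint w^3\partial_sw=\frac16\,\frac d{ds}\iint w^4 .$$
Put $a(s):=s^{-1/2}\|\Delta_sp\|_4$, $v_s:=(\Delta_sp)^2/s$ and $T:=\int_0^\infty\Delta_{-s}v_s\,ds/s$. The integral converges in $L^2$ because $\|v_s\|_2=a(s)^2\le C\min(s,1/s)$. An integration by parts in $s$ yields
$$E=\int_0^\infty a(s)^4\,\frac{ds}s=3\langle\kappa,T\rangle .$$
Since $\|\Delta_t\Delta_sp\|_4\le2\|\Delta_tp\|_4$, we have $\|\Delta_tv_s\|_2\le4\sqrt{t/s}\,a(t)a(s)$. Consequently
$$|\langle\Delta_{-t}v_t,\Delta_{-s}v_s\rangle|\le2\|v_t\|_2\|\Delta_tv_s\|_2\le\sqrt{t/s}\,\big(6a(t)^4+2a(s)^4\big).$$
Integrating over $t\le s$ and using symmetry gives $\|T\|_2^2\le32E$. Thus $E\le3\|\kappa\|_2\sqrt{32E}$. □

We shall also use the fractional Morrey inequality, a special case of the lemma of [6]: for $q$ continuous on an interval $I$,
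$$(\operatorname{osc}_Iq)^4\le C|I|^{1/2}\iint_{I\times I}\frac{|q(z)-q(z')|^4}{|z-z'|^{5/2}}\,dz\,dz'.$$
Suppose that $s_{k+1}\le2^{-2/n}s_k$, and that $\mathcal I_k$ is a family of intervals of length at most $2s_k$ covering each point at most three times. The sum of $s_k^{-1/2}$ over the $k$ with $2s_k\ge|z-z'|$ is at most $C|z-z'|^{-1/2}$. Therefore
$$\sum_k\frac1{s_k}\sum_{I\in\mathcal I_k}(\operatorname{osc}_Iq)^4\le C\,\mathcal E(q).\tag{3}$$

**Proposition 3.2.** *Let $(h_\alpha)$ be a chain and let $a>0$. Assume that for each $k$ there are $\nu_k$ nonoverlapping intervals $[\alpha,\beta]$ with*
$$\|h_\beta-h_\alpha\|_\infty\ge\varepsilon_k,\qquad\int(h_\beta-h_\alpha)\le a2^{-k}.$$
*Then $\sum_k\nu_k2^{-k}\Phi(\theta_k)<\infty$.*

*Proof.* We keep finitely many of the intervals. The constants below do not depend on this selection. Let $\alpha_1<\dots<\alpha_r$ be the endpoints, and let $H_0(t,\cdot)$, $1\le t\le r$, interpolate affinely between the functions $H_0(i,\cdot)=h_{\alpha_i}$. Put $H:=H_0+\tau t$, where $\tau>0$ and $\tau r$ is smaller than all the $\varepsilon_k$ involved. Extend $H$ affinely to $[0,r+1]$ by $H(0,\cdot)=-R$ and $H(r+1,\cdot)=R$, with $R:=2+\sup_\alpha\|h_\alpha\|_\infty$. The relations
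$$P(y,H(t,y))=\nabla_yH(t,y),\qquad P(y,z)=0\ \text{ for }|z|\ge R$$
define a Lipschitz map $P$ supported in a fixed compact set. The functions $\kappa_i:=\partial_{y_i}P_i+P_i\partial_zP_i$ are bounded by $C$, because $\kappa_i(y,H(t,y))=\partial^2_{y_i}H(t,y)$ almost everywhere. Lemma 3.1, applied in the variables $(y_i,z)$, gives
$$\int\mathcal E(P(y,\cdot))\,dy\le C.\tag{4}$$

For an interval $[\alpha_i,\alpha_j]$ of the $k$th family, choose $t\in(i,j]$ such that $u:=H_0(t,\cdot)-H_0(i,\cdot)$ has maximum $\varepsilon_k$. Put $g^-:=H(i,\cdot)$ and $g^+:=H(t,\cdot)$. For fixed $k$ and $y$, the intervals $[g^-(y),g^+(y)]$ do not overlap and have length at most $2\varepsilon_k$. As $\nabla u=P(y,g^+)-P(y,g^-)$, relations (3) and (4) give
$$\sum_k\sum_u\varepsilon_k^{-1}\|\nabla u\|_4^4\le C.\tag{5}$$

Fix $u$, write $\varepsilon=\varepsilon_k$, and move the origin to a maximum point of $u$. Let $\bar u(r)$ be the mean of $u$ on the sphere of radius $r$. Since $\nabla u$ is Lipschitz, $u\ge3\varepsilon/4$ on the ball of radius $r_0=c\sqrt\varepsilon$. Since $\int u\le a\varepsilon^{1+m/2}/\theta_k$, there is $r_1$ with
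$$r_0<r_1\le C\sqrt\varepsilon\,\theta_k^{-1/m},\qquad\bar u(r_1)\le\varepsilon/8.$$
By Hölder's inequality,
$$\varepsilon\le C\int_{r_0<|y|<r_1}|\nabla u|\,|y|^{1-m}dy\le C\|\nabla u\|_4\Big(\int_{r_0}^{r_1}r^{(1-m)/3}dr\Big)^{3/4}.$$
Thus $\varepsilon^{-1}\|\nabla u\|_4^4$ is at least $c\varepsilon^3r_1^{m-4}$ if $m\le3$, and at least $c\varepsilon^3r_0^{m-4}$ if $m\ge5$. In both cases it is at least $c2^{-k}\Phi(\theta_k)$. By (5), the proposition is proved for $n\ne6$.

Now let $n=6$, so that $m=4$. Here we also need second derivatives. Put $\Lambda:=\log(e/\theta_k)$ and $s=s_k:=\varepsilon/(4\Lambda)$. Let $\eta_s$ be a standard mollifier supported in $[-s,s]$, and let $\kappa:=\sum_i\kappa_i$. For $g=g^\pm$ define
$$A_g(y):=\int\eta_s(g(y)-z)P(y,z)\,dz,\qquad o_g(y):=\operatorname{osc}_{[g(y)-s,\,g(y)+s]}P(y,\cdot).$$
The equations $\partial_{y_i}P_i=\kappa_i-\partial_z(P_i^2/2)$ and $\int\eta_s'=0$ imply
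$$\operatorname{div}A_g=\int\eta_s(g-z)\,\kappa\,dz-\frac12\int\eta_s'(g-z)\,|P-\nabla g|^2dz .$$
Set $A:=A_{g^+}-A_{g^-}$, $o:=o_{g^+}+o_{g^-}$ and $b:=(\eta_s*\kappa)(y,g^+)-(\eta_s*\kappa)(y,g^-)$, the convolution being in $z$. Then
$$|\nabla u-A|\le o,\qquad|\operatorname{div}A|\le|b|+Co^2/s.$$
We claim that
$$\sum_k\sum_uW_u\le C,\quad\text{where }\ W_u:=\int_{\{u>\varepsilon/4\}}\Big(\frac{|\nabla u|^4}\varepsilon+\frac{o^4}s+sb^2\Big)dy.\tag{6}$$
The first term is covered by (5). For the second, fix $k$ and $y$ and consider the $u$ with $u(y)>\varepsilon/4$. Their points $g^-(y)$ are $s$-separated, and so are their points $g^+(y)$. Hence (3) and (4) apply.

For the third term, fix $y$ and write $\eta_s*\kappa=\sum_{i\ge0}F_{k,i}$, where $F_{k,i}:=(\eta_{2^is}-\eta_{2^{i+1}s})*\kappa$. Differentiating $F|F|$ shows that any smooth $F$ satisfies $|F(z')-F(z)|^2\le4\int_z^{z'}|FF'|$ for $z<z'$. Therefore
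$$\Big(s\sum_ub^2\Big)^{1/2}\le\sum_i\big(4s\|F_{k,i}\|_2\|F'_{k,i}\|_2\big)^{1/2}\le\sum_i2^{-i/2}\big(\|F_{k,i}\|_2+2^is\|F_{k,i}'\|_2\big).$$
The $s_k$ decrease geometrically. By Plancherel's theorem, the $\ell^2$ norm in $k$ of the last bracket is at most $C\|\kappa(y,\cdot)\|_2$, uniformly in $i$. Squaring and integrating in $y$ completes the proof of (6).

Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $0$ below $\varepsilon/4$ and to $1$ above $\varepsilon/2$, with $|\zeta'|\le C/\varepsilon$. The function $v:=\int_0^u\zeta$ satisfies $\bar v(r_0)-\bar v(r_1)\ge\varepsilon/8$. Write $\nabla v=Y+Z$ with $Y:=\zeta(u)A$. Both $Z$ and $\operatorname{div}Y$ vanish where $u\le\varepsilon/4$, and
$$|Z|\le o,\qquad|\operatorname{div}Y|\le C(|b|+o^2/s+|\nabla u|^2/\varepsilon).$$
Hence $s\|\operatorname{div}Y\|_2^2+s^{-1}\|Z\|_4^4\le CW_u$. We integrate $\bar v'$ from $r_0$ to $r_1$, applying the divergence theorem to $Y$. As $\log(r_1/r_0)\le C\Lambda$, this gives
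$$\varepsilon\le C\int_{|y|<r_1}\frac{|\operatorname{div}Y|}{\max(|y|,r_0)^2}+C\int_{r_0<|y|<r_1}\frac{|Z|}{|y|^3}\le C\Lambda^{1/2}\|\operatorname{div}Y\|_2+C\Lambda^{3/4}\|Z\|_4 .$$
Consequently
$$W_u\ge c\min\Big(\frac{s\varepsilon^2}\Lambda,\frac{\varepsilon^4}{s\Lambda^3}\Big)\ge\frac{c\,\varepsilon^3}{\Lambda^2}=c\,2^{-k}\Phi(\theta_k),$$
and (6) yields the conclusion. □

**Theorem 3.3.** *Let $f$ be quasiconvex on $\mathbb R^n$, $n\ge3$, and let $\theta:(0,1]\to(0,1]$ be nondecreasing. Then at almost every level $\alpha$:*

*i) if (1) fails, $\liminf_{\delta\downarrow0}\rho_f(\alpha,\delta)/(\delta\theta(\delta))^{2/n}=0$;*

*ii) $\rho_f(\alpha,\delta)=o(\delta^{2/n})$ as $\delta\downarrow0$.*

*Proof.* Take a chain from Lemma 2.1, restricted to a bounded open interval $J$. The function $V(\alpha):=\int h_\alpha$ is nondecreasing. For an integer $a\ge1$, let $E_k$ be the Borel set of those $\alpha$ for which $[\alpha,\alpha+2^{-k}]\subseteq J$ and
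$$\|h_{\alpha+2^{-k}}-h_\alpha\|_\infty\ge\varepsilon_k/a,\qquad V(\alpha+2^{-k})-V(\alpha)\le a2^{-k}.$$
If a maximal $2^{-k}$-separated subset of $E_k$ has $\nu_k$ points, then $E_k$ has measure at most $2^{1-k}\nu_k$. Proposition 3.2, applied to the chain $(ah_\alpha)$, shows that $\sum_k\Phi(\theta_k)1_{E_k}$ is integrable, hence finite almost everywhere. Now $V$ is differentiable almost everywhere and $a$ is arbitrary. So, for almost every $\alpha$ and every $c>0$,
$$\sum\{\Phi(\theta_k):\ \rho_f(\alpha,2^{-k})\ge c\varepsilon_k\}<\infty .$$
This proves i). Taking $\theta\equiv1$ and using the monotonicity of $\rho_f$ in $\delta$, we obtain ii). □

## 4. Operations with box splines

Let $\Xi$ be the $m\times n$ matrix with columns $\xi_i=(1,i,\dots,i^{m-1})$. Any $m$ of its columns are independent. Let $\varphi$ be the density of the image under $\Xi$ of Lebesgue measure on $[0,1]^n$. This is a box spline [2], with integral $1$ and convex support $S:=\Xi[0,1]^n$. Dividing the cube into $2^{nl}$ equal cubes gives
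$$\varphi=\sum_{p\in\{0,\dots,2^l-1\}^n}\psi_{\Xi p},\qquad\psi_z(y):=4^{-l}\varphi(2^ly-z).\tag{7}$$
The number $\mu_z$ of occurrences of $\psi_z$ in (7) is at most $4^l$, because $\Xi p$ and two coordinates of $p$ determine $p$.

For $i\ne j$, the derivative $\partial_{\xi_i}\partial_{\xi_j}\varphi$ is a signed sum of the images of Lebesgue measure on four $m$-dimensional faces of the cube. Each image has constant density on a parallelepiped. These derivatives determine $D^2\varphi$, since each $\xi_i$ is a combination of the others. So $D^2\varphi$ is bounded, and is locally constant outside a finite union of $(m-1)$-dimensional polytopes. We denote by $\Sigma$ the union of the integer translates of these polytopes.

A *tree*, finite or infinite, is built from integers $0=l_0<l_1<\cdots$ and positive numbers $b_j$ such that $b_{j-1}/b_j$ is an integer. Its root is $b_0\varphi$. Each node of generation $j-1$ is divided into $b_{j-1}/b_j$ equal parts, each part is split by (7) with $l=l_j-l_{j-1}$, and the resulting children are put in some order. The nodes of generation $j$ thus have the form $b_j4^{-l_j}\varphi(2^{l_j}y-z)$ with $z\in\mathbb Z^m$.

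We attach $[0,1)$ to the root, and share the interval of each node equally among its children, in their order. For $x\in[0,1)$, let $u_j$ be the node of generation $j$ whose interval contains $x$. Let $S_j$ be its support and $w_j$ the sum of the siblings preceding it. Put
$$g_j:=w_1+\dots+w_j,\qquad g^x:=\sum_jw_j .$$
The family $(g^x)$ is nondecreasing and $0\le g^x\le b_0\varphi$. Moreover, $g^{x'}-g^x$ dominates the sum of all nodes of a given generation whose intervals lie in $[x,x']$.

**Lemma 4.1.** *Put $X_j:=b_{j-1}+\|D^2w_j\|_{L^\infty(S_j)}$. Assume that $\|D^2w_j\|_\infty\le B$ for all $j$ and $x$, and that $\sum_j\int_0^1X_j^2\,dx\le B^2$. Then there is a map $x:[0,1]\to[0,1)$ with $x(t')-x(t)\ge(t'-t)/2$ for $t<t'$, such that $G_t:=g^{x(t)}$ satisfies $\|D^2G_t\|_\infty\le CB$. The constant $C$ depends only on $n$.*

*Proof.* We regard $x$ as uniformly distributed. Let $O_j$ be the essential oscillation of $D^2g_j$ on $S_j$. For $i\le j$, the matrix $D^2w_i$ is constant on $S_j$ unless $S_j$ meets $2^{-l_i}\Sigma$. Given the node of generation $i$, this event has probability at most $C2^{l_i-l_j}\le C2^{i-j}$. Indeed, the descendants concerned have sum at most $u_i$ and are supported within distance $C2^{-l_j}$ of $2^{-l_i}\Sigma$. Therefore, in $L^2(dx)$,
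$$\|O_j\|_2\le C\sum_{i\le j}2^{(i-j)/2}\|X_i\|_2,\qquad\text{whence}\qquad\sum_j\|O_j\|_2^2\le CB^2 .$$

Let $A_j$ be the mean of $D^2(g_j+u_j/2)$ with weight $u_j$. With $I(g):=\frac12\int gD^2g$, integration by parts gives
$$A_j\int u_j=I(g_j+u_j)-I(g_j).$$
The right-hand side telescopes over the children of a node, so $(A_j)$ is a martingale. Moreover $|A_0|\le CB$ and $|A_{j+1}-A_j|\le O_j+CX_{j+1}$. By Doob's inequality, $\sup_j(|A_j|+O_j)$ has $L^2$ norm at most $CB$. Hence there is a compact set $E\subseteq[0,1)$ of measure at least $1/2$ on which $\|D^2g_j\|_{L^\infty(S_j)}\le CB$ for all $j$.

On $S_i\setminus S_{i+1}$ one has $g_j=g_i+w_{i+1}$ for every $j>i$. Thus $\|D^2g_j\|_\infty\le CB$ for $x\in E$, and the bound passes to the uniform limit $g^x$. Take for $x(t)$ the least $x\in E$ such that $E\cap[0,x]$ has measure $t/2$. □

In dimension six the order of the children matters. We obtain orders by rounding. Consider a *path* $\Gamma_t=\sum_zc_z(t)\psi_z$, where each $c_z$ is continuous and nondecreasing from $0$ to $\mu_z$. List the $i$th copy of $\psi_z$ at the first time when $c_z=i$, breaking ties arbitrarily. If a term is listed at time $t$, the coefficients of the sum $w$ of its predecessors differ from the $c_z(t)$ by at most $1$. Hence
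$$\|w-\Gamma_t\|_\infty\le C4^{-l},\qquad\|D^2w-D^2\Gamma_t\|_\infty\le C.\tag{8}$$
The path $\Gamma_t=t\varphi$ gives the *uniform order*, for which $\|D^2w\|_\infty\le C$.

**Lemma 4.2.** *Let $n=6$, let $N$ be a large integer and let $l=4N$. The terms $\psi$ of (7) can be ordered so that, with constants independent of $N$:*

*a) the sum $w$ of the predecessors of any term satisfies $\|D^2w\|_\infty\le C16^N$;*

*b) the mean of $\|D^2w\|^2_{L^\infty(\operatorname{supp}\psi)}$ over all terms is at most $C$;*

*c) any run of consecutive terms containing a fraction at least $5N^{-2}$ of all terms has a sum whose maximum is at least $c$.*

*Proof.* Let $d$ be the diameter of $S$. In a fixed ball on which $\varphi\ge c$, choose $N^2$ points $y_q$ at mutual distances at least $c/N$. For $N\le k<2N$, write (7) with $k$ in place of $l$, and let $T_{q,k}$ be the sum of the terms whose supports meet the closed ball of centre $y_q$ and radius $10d2^{-k}$. This function equals $\varphi$ on that ball and vanishes beyond the shell
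$$R_{q,k}:=\{y:\ 10d2^{-k}\le|y-y_q|\le11d2^{-k}\}.$$
It satisfies $\|D^2T_{q,k}\|_\infty\le C4^k$. Splitting its terms further, we regard it as a partial sum of (7). For $N$ large, functions with different indices $q$ have disjoint supports.

Assign to each $q$ a number $i_q\in\{1,\dots,N\}$, using each number $N$ times. View $\varphi$ as the sum of $N$ *layers* equal to $\varphi/N$. Cut the $i$th layer into the *plugs* $T_{q,N+|i-i_q|}/N$, one for each $q$, and a *remainder*. The path $\Gamma$ has one stage for each $q$, and the stages are arranged by nondecreasing $i_q$. In stage $q$ we add one $N$th of the remainder of layer $i_q$, and then all plugs of index $q$, from layer $1$ to layer $N$. These pieces are added successively, each linearly in time. We order the terms by rounding this path.

During stage $q$, the integral of $\Gamma_t$ grows by at most $N^{-2}+C16^{-N}\le2N^{-2}$, while $\Gamma_t(y_q)$ grows by $\varphi(y_q)\ge c$. By (8), a run as in c) spans a complete stage, and c) follows.

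To prove a) and b), fix $z$. If $\operatorname{supp}\psi_z$ meets no shell, then on this support $\Gamma_t$ equals $\varphi$ times a number in $[0,1]$, so its Hessian is bounded by $C$. Otherwise the support meets exactly one shell $R_{q,k}$. On it, $T_{q,k'}=\varphi$ for $k'<k$ and $T_{q,k'}=0$ for $k'>k$. Put $j:=k-N$. Let $a_i(t)$ and $a_i'(t)$ be the fractions already added of the remainder and of the $q$th plug of layer $i$. On $\operatorname{supp}\psi_z$ we have
$$\Gamma_t=\lambda(t)\varphi+\frac1N\sum_{|i-i_q|=j}\big(a_i'(t)-a_i(t)\big)T_{q,k},\qquad0\le\lambda(t)\le1 .$$
The Hessian there is at most $C+C4^k/N$, which proves a). It is at most $C$ unless $a'_i(t)\ne a_i(t)$ for one of the at most two indices in the sum.

The pieces which can contain $\psi_z$ are the remainders with $|i-i_q|\ge j$ and the $q$th plugs with $|i-i_q|\le j$. By construction, these pieces are added in nondecreasing order of $i$. Hence, for $|i-i_q|=j$, the times when $a_i'\ne a_i$ lie in an interval during which $c_z$ grows by at most $\mu_z/N$. So at most $2\mu_z/N+2$ copies of $\psi_z$ are listed at such times.

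The terms whose supports meet $R_{q,k}$ form a fraction at most $C16^{-k}$ of all $2^{6l}$ terms, as one sees by integrating their sum. There are at most $C2^{4l}$ values of $z$. The mean in b) is therefore at most
$$C+C\sum_{q,k}\frac{16^{-k}}N\Big(\frac{4^k}N\Big)^2+C2^{-2l}\,(16^N)^2 .$$
This is bounded, because there are $N^3$ pairs $(q,k)$ and $l=4N$. □

The last operation lets infinitely many families run at the same time.

**Lemma 4.3.** *Let $(G^i_t)_{0\le t<1}$, $i\in\mathbb N$, be nondecreasing families with uniformly Lipschitz gradients and $0\le G_t^i\le b_i\varphi$, where $0<b_i\le1$. Extend them to $t\in\mathbb R$ by $G^i_{t+1}=G_t^i+b_i\varphi$. Let $r_i\in(0,1]$ satisfy $\sum r_i^m<\infty$, and let $t_i$ be affine functions of slope $1/(b_ir_i^2)$. Then there is a chain on $[0,1]$ such that*
$$\|h_\beta-h_\alpha\|_\infty\ge r_i^2\,\|G^i_{t_i(\beta)}-G^i_{t_i(\alpha)}\|_\infty\quad\text{for all }i,\alpha,\beta.$$

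*Proof.* Cubes of finite total volume can be packed in a bounded set: round their sides up to powers of two and fill dyadic cubes in decreasing order of size. So we can choose disjoint sets $y_i+r_iS$ with bounded union. Let $\chi\ge0$ be smooth, compactly supported, and equal to $\max\varphi$ on this union. Put
$$h_\alpha(y):=\alpha\chi(y)+\sum_ir_i^2\big[G^i_{t_i(\alpha)}-t_i(\alpha)b_i\varphi\big]\Big(\frac{y-y_i}{r_i}\Big).$$
The brackets are periodic in $t_i(\alpha)$, so their Hessians are uniformly bounded. The summands have disjoint supports. On the $i$th support, $h_\beta-h_\alpha$ is the rescaled increment of $G^i$ plus $(\beta-\alpha)(\max\varphi-\varphi((y-y_i)/r_i))$. This gives both monotonicity and the inequality. □

## 5. Slow convergence at every level

**Theorem 5.1.** *Let $n\ge3$. In each of the following assertions, $f$ can be chosen to be a Lipschitz quasiconvex function on $\mathbb R^n$ whose local minimizers are global.*

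*i) If a nondecreasing $\theta:(0,1]\to(0,1]$ satisfies (1), then (2) holds for some $f$ and some $c>0$.*

*ii) If $\omega$ is positive and $\omega(\delta)=o(\delta^{2/n})$, then for some $f$ one has $\limsup_{\delta\downarrow0}\rho_f(\alpha,\delta)/\omega(\delta)=\infty$ at every $\alpha\in[0,1)$.*

*Proof.* For i), replace $\theta_k$ by $\max_{i\le k}2^{i-k}\theta_i$. The new sequence is nonincreasing, and $\sum\Phi(\theta_k)$ remains finite because $\Phi(t)/t$ is nondecreasing. We now have $\theta_{k+1}\ge\theta_k/2$, hence $\varepsilon_{k+1}\ge\varepsilon_k/4$. By Lemma 2.2 it suffices to find a chain on $[0,1]$ such that, for all $k$,
$$\|h_\beta-h_\alpha\|_\infty\ge c\varepsilon_k\quad\text{whenever }\beta-\alpha\ge C2^{-k}.\tag{9}$$

Suppose first that $n\le5$. Take the infinite tree with $l_j=j$, with $b_j$ equal to $\theta_j^{2/m}$ rounded up to a power of two, and with arbitrary orders. A node has at most $2^{n+2}$ children, so $\|D^2w_j\|_\infty\le Cb_j$. Since $\sum b_j^2<\infty$, Lemma 4.1 provides a chain $(G_t)$. A node of generation $j$ has an interval of length $v_j=2^{-nj}b_j/b_0$, and its maximum is a constant times $4^{-j}b_j$. Given $k$, take the least $j$ with $v_j\le2^{-k}$. Then $j\le k$ and $v_j\ge c2^{-k}$, so
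$$(4^{-j}b_j)^{n/2}=b_0v_jb_j^{m/2}\ge c2^{-k}\theta_k .$$
If $t'-t\ge4\cdot2^{-k}$, then $[x(t),x(t')]$ contains the interval of such a node. This gives (9).

Suppose next that $n\ge7$, so that $\sum\theta_k<\infty$. For each $k$ we use $\nu_k:=\lceil2^k\varepsilon_k\rceil$ families in Lemma 4.3. All of them have $G_t=0$ on $[0,1)$, $b=1$ and $r^2=\varepsilon_k$, and their affine functions are $\alpha/\varepsilon_k+i/\nu_k$, $0\le i<\nu_k$. The lemma applies because
$$\sum_k\nu_k\varepsilon_k^{m/2}\le\sum_k(\theta_k+\varepsilon_k^{m/2})<\infty.$$
In every interval $(\alpha,\beta]$ of length $2^{-k}$, one of these families jumps by $\varphi$. So (9) holds with $C=1$. This *jump construction* works in every dimension and for any set of indices $k$ over which $\theta_k$ is summable. It does not use monotonicity.

Finally let $n=6$. Fix a large $N$ and an integer $p\ge1$, and put $K:=256^N$, $b:=16^{-N}$. Take the finite tree with all $b_j=b$, whose first generation has $l_1=p$ and the uniform order, and whose next $K$ generations use Lemma 4.2. Since $Kb^2=1$, properties a) and b) let us apply Lemma 4.1 with $B$ independent of $N$ and $p$. By property c), for each $\lambda$ in the progression $\{p+4Nj:0\le j<K\}$,
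$$\|G_{t'}-G_t\|_\infty\ge cb4^{-\lambda}\quad\text{whenever }t'-t\ge CN^{-2}2^{-6\lambda}.$$
With a larger $C$, this remains true for the extension of $G$ to $\mathbb R$. We insert this family in Lemma 4.3 with $r^4=4^{-N}N^{-2}$. Writing $\delta_\lambda:=br^2N^{-2}2^{-6\lambda}=32^{-N}N^{-3}2^{-6\lambda}$, it ensures that
$$\|h_\beta-h_\alpha\|_\infty\ge cr^2b4^{-\lambda}=c\,(2^{-10N}\delta_\lambda)^{1/3}\quad\text{whenever }\beta-\alpha\ge C\delta_\lambda.\tag{10}$$

Let $J_N$ be the finite interval of integers $k$ with $2^{-10(N+1)}<\theta_k\le2^{-10N}$. For $N$ large and $k\in J_N$ with $k\ge6N$, there is $\lambda\ge1$ with $2^{-k-6}<\delta_\lambda\le2^{-k}$, and then (10) gives (9). The values of $\lambda$ needed form an interval of at most $|J_N|$ integers. It is covered by at most $|J_N|/K+4N$ progressions of the above kind, and we use one family for each. The sum of $r^4$ over all families is at most
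$$\sum_N\Big(\frac{|J_N|\,2^{-10N}}{N^2}+4^{1-N}\Big)\le C\sum_k\Phi(\theta_k)+C<\infty .$$
The remaining indices $k$ either belong to finitely many sets $J_N$, or satisfy $k\in J_N$ and $k<6N$. The sequence $\theta_k$ is summable over them, so we add the families of the jump construction for these indices. Lemma 4.3 now yields (9) for all $k$, and i) is proved.

For ii), choose $k_1<k_2<\cdots$ with $\omega(2^{1-k_i})^{n/2}\le4^{-i}2^{-k_i}$. Apply the jump construction to these indices, with $\theta_{k_i}=2^{-i}$. For $\alpha\in[0,1)$ and large $i$, Lemma 2.2 gives $\rho_f(\alpha,2^{1-k_i})\ge c\,2^{2i/n}\omega(2^{1-k_i})$. □

**Corollary 5.2.** *Let $n\ge3$ and $\gamma\ge0$. There exist a quasiconvex function $f$ on $\mathbb R^n$ and $c>0$ with*
$$\rho_f(\alpha,\delta)\ge c\,\delta^{2/n}\log^{-\gamma}(e/\delta)\quad\text{for }0\le\alpha<\alpha+\delta\le1$$
*if and only if one of the following holds:*

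*a) $n\le5$ and $\gamma>(n-2)/(2n)$;*

*b) $n=6$ and $\gamma\ge1/3$;*

*c) $n\ge7$ and $\gamma>2/n$.*

*Proof.* Apply Theorems 3.3 and 5.1 with $\theta(\delta)=\log^{-n\gamma/2}(e/\delta)$. □

Thus six is the only dimension in which the critical power of the logarithm is attained.

## 6. Conclusion

For $n\ge3$, the convergence in Corollary 6.3 of [8] holds at almost every level with the rate $o(\delta^{2/n})$, under quasiconvexity alone. No fixed modulus of smaller order is valid, even for Lipschitz functions satisfying all the hypotheses of that corollary. For nondecreasing $\theta$, condition (1) describes exactly which lower bounds (2) can hold at all levels and all scales simultaneously. The cones in our examples are upper continuous in the level, as in [8], but may have jumps from the left. We have not treated the test for nonmonotone $\theta$.
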